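\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D_\nu}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\KK}{\mathcal K}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Co}{Co}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Delay-independent predictive control of uncertain discrete switched affine systems: exact conditions and minimal robust limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

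\begin{abstract}
We consider switched affine systems with arbitrarily time-varying polytopic parameters, bounded disturbances and a known constant input delay of any length. A hierarchy of delay-independent linear matrix inequalities is shown to be necessary and sufficient for exponential stabilization of a robust limit cycle together with its switching sequence. The stabilizing law is a predictive min-switching law with hysteresis, and its attractor is the smallest robust limit cycle of that sequence. The existing condition for a unit delay is strictly stronger than the first level of the hierarchy. When additive disturbances are present, we also give a sharp lower bound on the attractor of every causal controller. In a given compact target set, no such controller tolerates a larger disturbance than the best cycles, up to a gap that vanishes as the delay grows. Examples show that the hysteresis cannot be omitted.
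\end{abstract}

\section{Introduction}
In a switched affine system, the only control action is to choose one of finitely many affine dynamics. Power converters are the standard example. In discrete time the state can rarely be held at a desired point, so one stabilizes a neighborhood of that point \citep{deaecto} or a limit cycle \citep{egidio,serieye}.

Uncertainty turns the points of a limit cycle into sets, called a robust limit cycle. Without delay, linear matrix inequalities (LMIs) and min-switching laws give ellipsoidal attractors, both for polytopic parameters \citep{serieye} and for additive disturbances \citep{seuret}.

Input delays are usually compensated by prediction. For discrete-time plants with a continuous input, \citet{karafyllis} study the robustness of predictors, and \citet{liu} use them to compute invariant sets. \citet{katsanikakis} treat linear systems with a delayed input and state-dependent switching. Less is known when the delayed input is the switching signal itself. \citet{sanchez} consider continuous-time systems, and \citet{portilla24} compensate a constant delay in discrete time when the model is exact.

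The closest work is \citet[Theorem~2]{portilla26}, which is, to our knowledge, the best available result on limit cycles under both uncertainty and delay. It gives a sufficient LMI condition under which min-switching on a nominal prediction stabilizes a Lyapunov level set. The delay must equal one, and larger delays are left for future work.

This paper improves that theorem by adding to the control law a hysteresis that accounts for the prediction error. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{th:main} covers every known constant delay $d$. Its condition, decay rate and limit cycle do not depend on $d$. For arbitrarily time-varying parameters, the condition is also necessary to stabilize a given cycle, and the attractor is the smallest possible. The switching signal becomes periodic in finite time.
\item The hypothesis is strictly weaker than the earlier one already for $d=1$ (Proposition~\ref{prop:compare}). The law without hysteresis also extends to all delays (Proposition~\ref{prop:plain}). However, we give an example where it tolerates only an uncertainty of order $4^{-d}$, whatever its Lyapunov matrices.
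\item Theorem~\ref{th:all} compares the design with all causal controllers, whether or not they use a cycle. Under additive disturbances of radius $r>0$, any set in which the state can be held has diameter at least $2r(1+\Lambda_*+\dots+\Lambda_*^d)$, where $\Lambda_*$ is the best robust growth rate of a cycle. This bound is sharp. For long delays, our law holds the state in the same set, with an exponentially small loss in $r$.
\end{itemize}

Several tools are classical. Contractive norms and multi-step LMIs come from joint spectral radius theory \citep{rota,philippe}. Minimal invariant families are treated by \citet{hutchinson} and \citet{athanasopoulos}, and the necessity part of Theorem~\ref{th:main} uses the difference-body argument of \citet{atkins}. The control law combines hysteresis switching \citep{morse} with error tubes \citep{mayne}. The passage from summability to exponential decay in Theorem~\ref{th:all} is a finite-window variant of an idea of \citet{datko}.

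Section~\ref{sec:problem} states the problem and recalls the unit-delay result. Section~\ref{sec:design} contains the predictor and the main theorem, and Section~\ref{sec:limits} deals with arbitrary controllers. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\dist$ the Euclidean distance, $\mathbb B$ the closed unit ball and $\Co$ the convex hull. For symmetric $M$ we write $\|y\|_M^2=y^\top My$. For $M\succ0$, $\mathcal E(M,\rho)=\{x:\|x-\rho\|_M\le1\}$. Empty matrix products equal $I$.

\section{Problem formulation}\label{sec:problem}
\subsection{Uncertain systems with an arbitrary input delay}
Given an integer $d\ge1$ and a radius $r\ge0$, we study
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma_{k-d}}x_k+B_{\sigma_{k-d}}+w_k,\qquad \|w_k\|\le r,
\end{equation}
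with state $x_k\in\R^n$ and mode $\sigma_k\in\mathbb K=\{1,\dots,K\}$. At each step, $[A_j,B_j]$ may take any value in
\[
\mathcal P_j=\Co([A_j^\ell,B_j^\ell])_{\ell\in\mathbb L},
\]
where $\mathbb L$ is finite. Let $\F_j$ be the compact set of maps $x\mapsto Ax+B+w$ with $[A,B]\in\mathcal P_j$ and $\|w\|\le r$. We fix any nominal pair $[\bar A_j,\bar B_j]\in\mathcal P_j$ and put $\bar F_j(x)=\bar A_jx+\bar B_j$.

The initial data include $x_0$ and $\sigma_{-d},\dots,\sigma_{-1}$. A \emph{causal controller} selects $\sigma_k$ as an arbitrary function of the initial data and of $x_0,\dots,x_k$. The model of \citet{portilla26} is the case $d=1$, $r=0$.

\subsection{Cycles and robust limit cycles}
A \emph{cycle} is a periodic sequence $\nu$ of modes, with least period $N_\nu$. The elements of $\D=\{1,\dots,N_\nu\}$ are called \emph{phases}, and sums involving phases are taken modulo $N_\nu$. A nominal limit cycle is a solution of
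\begin{equation}\label{eq:rho}
\rho_{i+1}=\bar F_{\nu(i)}(\rho_i),\qquad i\in\D.
\end{equation}

\begin{definition}
A \emph{robust limit cycle} of $\nu$ is a family $\KK=\{\KK_i\}_{i\in\D}$ of nonempty closed sets with $F(\KK_i)\subset\KK_{i+1}$ for all $i$ and all $F\in\F_{\nu(i)}$.
\end{definition}
For convex sets and $r=0$, this agrees with the vertex definition of \citet{serieye}.

Let $\Pi_{i,t}$ be the set of products $A^{\ell_{t-1}}_{\nu(i+t-1)}\cdots A^{\ell_0}_{\nu(i)}$ with $\ell_0,\dots,\ell_{t-1}\in\mathbb L$. The robust growth rate of $\nu$, and its infimum over all cycles, are
\[
\Lambda_\nu=\lim_{t\to\infty}\ \max_{i\in\D,\ \Phi\in\Pi_{i,t}}\|\Phi\|^{1/t},\qquad \Lambda_*=\inf_\nu\Lambda_\nu .
\]
The limit exists by submultiplicativity.

\subsection{Augmented delay-free model}
Once $\nu$ is fixed, the controller selects a phase $u_k$ and sends $\sigma_k=\nu(u_k)$. Writing $\theta_k$ for the phase that is active at time $k$, we obtain
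\begin{equation}\label{eq:aug}
x_{k+1}=F_k(x_k),\quad F_k\in\F_{\nu(\theta_k)},\qquad \theta_{k+d}=u_k .
\end{equation}
The full state is $\xi_k=(x_k,\theta_{k-1},\theta_k,\dots,\theta_{k+d-1})$. We set $J_k=1$ if $\theta_k\ne\theta_{k-1}+1$, and call this a \emph{jump}. Otherwise $J_k=0$. The phases in $\xi_k$ are \emph{consecutive} if $J_k=\dots=J_{k+d-1}=0$. A family $\KK$ of nonempty compact sets defines
\[
\mathcal S(\KK)=\{(x,\theta_{-1},\dots,\theta_{d-1}):\ x\in\KK_{\theta_0}\text{ and the phases are consecutive}\}.
\]
A set $\mathcal S$ is \emph{robustly globally exponentially stable} with rate $\lambda\in(0,1)$ if, for some $C$, all closed-loop trajectories satisfy
\begin{equation}\label{eq:ges}
\dist(\xi_k,\mathcal S)\le C\lambda^k\dist(\xi_0,\mathcal S),\qquad k\ge0 .
\end{equation}
The property is \emph{local} if \eqref{eq:ges} is required only for $\xi_0$ near $\mathcal S$. Both versions imply invariance.

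\subsection{Earlier result for a unit delay}
The nominal prediction $\chi_d$ of $x_{k+d}$ is computed from $\xi_k$ by
\begin{equation}\label{eq:pred}
\chi_0=x_k,\qquad \chi_{s+1}=\bar F_{\nu(\theta_{k+s})}(\chi_s),\quad 0\le s<d .
\end{equation}
Suppose that $\mu\in(0,1)$ and matrices $\bar P_i\succ0$ satisfy
\begin{equation}\label{eq:nom}
\bar A_{\nu(i)}^\top\bar P_{i+1}\bar A_{\nu(i)}\prec(1-\mu)\bar P_i,\qquad i\in\D .
\end{equation}
Then \eqref{eq:rho} has a unique solution, and the predictive law without hysteresis is
\begin{equation}\label{eq:plain}
u_k\in\argmin_{i\in\D}\|\chi_d-\rho_i\|_{\bar P_i}.
\end{equation}
Put $\delta_i^\ell=A^\ell_{\nu(i)}\rho_i+B^\ell_{\nu(i)}-\rho_{i+1}$. We recall the earlier theorem for comparison, with its LMI written as a quadratic inequality by a Schur complement.

\begin{theorem}[\citealp{portilla26}]\label{th:old}
Let $d=1$, $r=0$, and assume \eqref{eq:nom}. Suppose that, for some $R\succeq0$, $Q\succ0$ and $\gamma\in(0,1)$, the forms
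\[
U_i(y,z)=\|z\|^2_{\bar P_i-2R}+\|y-z\|_Q^2+\|y\|_R^2
\]
are positive definite and satisfy, for all $i$, $\ell$ and $(y,z,t)\ne0$,
\begin{equation}\label{eq:old}
(1-\mu)\|y\|^2_{\bar P_i}+\|(A^\ell_{\nu(i)}-\bar A_{\nu(i)})y+t\delta_i^\ell\|^2_{Q+2R}<(1-\gamma)U_i(y,z)+\gamma t^2 .
\end{equation}
Let $\hat x$ denote the prediction made at the previous step. Under \eqref{eq:plain}, the set where $U_\theta(x-\rho_\theta,\hat x-\rho_\theta)\le1$ and $\theta$ minimizes $\|\hat x-\rho_i\|_{\bar P_i}$ is invariant and robustly globally exponentially stable.
\end{theorem}

The bound on the state that follows from $U_i\le1$ is $x\in\mathcal E(M_i,\rho_i)$, where $M_i\succ0$ is defined by $\|y\|^2_{M_i}=\min_zU_i(y,z)$.

\subsection{Control objectives}
We replace \eqref{eq:nom} and \eqref{eq:old} by a condition that involves neither the delay nor the nominal model.

\begin{assumption}\label{ass}
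There exist an integer $m\ge1$, a scalar $\lambda\in(0,1)$ and matrices $P_i\succ0$ such that
\begin{equation}\label{eq:lmi}
\Phi^\top P_{i+m}\Phi\preceq\lambda^{2m}P_i,\qquad i\in\D,\quad\Phi\in\Pi_{i,m}.
\end{equation}
\end{assumption}
For fixed $m$ and $\lambda$, these are LMIs. The level $m=1$ is the periodic Lyapunov inequality at the vertices. Our objectives are to:
\begin{itemize}
\item stabilize the smallest robust limit cycle under Assumption~\ref{ass}, for every $d$, by a predictive min-switching law;
\item show that no law can stabilize a robust limit cycle of $\nu$ under a weaker assumption;
\item determine how much can be gained by controllers that do not use a cycle.
\end{itemize}

\section{Robust predictive control design}\label{sec:design}
\subsection{Norms and the minimal robust limit cycle}
Under Assumption~\ref{ass}, define the norms
\[
|y|_i=\max_{0\le t<m}\ \max_{\Phi\in\Pi_{i,t}}\lambda^{-t}\|\Phi y\|_{P_{i+t}} .
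\]
For $m=1$, this is $\|y\|_{P_i}$. The next two lemmas are standard. We include their short proofs.

\begin{lemma}\label{lem:norm}
Assumption~\ref{ass} holds if and only if $\Lambda_\nu<1$, and any $\lambda\in(\Lambda_\nu,1)$ is then feasible for large $m$. Under Assumption~\ref{ass},
\begin{equation}\label{eq:contract}
|F(x)-F(y)|_{i+1}\le\lambda|x-y|_i\qquad\text{for all }F\in\F_{\nu(i)} .
\end{equation}
\end{lemma}
\begin{proof}
If $\Lambda_\nu<\lambda$, then \eqref{eq:lmi} holds with $P_i=I$ for large $m$. Conversely, assume \eqref{eq:lmi}. Let $A=A^\ell_{\nu(i)}$ and $\Phi\in\Pi_{i+1,t}$ with $t<m$, so that $\Phi A\in\Pi_{i,t+1}$. Then
\[
\lambda^{-t}\|\Phi Ay\|_{P_{i+t+1}}\le\lambda|y|_i .
\]
This follows from the definition of $|\cdot|_i$ if $t+1<m$, and from \eqref{eq:lmi} if $t+1=m$. Hence $|Ay|_{i+1}\le\lambda|y|_i$. Convexity gives \eqref{eq:contract}, and iteration gives $\Lambda_\nu\le\lambda$.
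\end{proof}

By \eqref{eq:contract}, the nominal map over one period is a contraction, so \eqref{eq:rho} has a unique solution. Define
\[
W_i(x)=|x-\rho_i|_i,\qquad
\varepsilon=\frac1{1-\lambda}\max_{i\in\D,\ F\in\F_{\nu(i)}}W_{i+1}(F(\rho_i)).
\]
The triangle inequality gives
\begin{equation}\label{eq:W}
W_{i+1}(F(x))\le\lambda W_i(x)+(1-\lambda)\varepsilon,\qquad F\in\F_{\nu(i)} .
\end{equation}

\begin{lemma}\label{lem:min}
Under Assumption~\ref{ass}, there is a unique family $\LL$ of nonempty compact sets with $\LL_{i+1}=\bigcup_{F\in\F_{\nu(i)}}F(\LL_i)$. It is contained in every robust limit cycle of $\nu$. The functions $V_i(x)=\min_{y\in\LL_i}|x-y|_i$ satisfy
\begin{equation}\label{eq:V}
W_i-\varepsilon\le V_i\le W_i,\qquad V_{i+1}(F(x))\le\lambda V_i(x)\quad\text{for }F\in\F_{\nu(i)} .
\end{equation}
\end{lemma}
\begin{proof}
Equip families of nonempty compact sets with the maximum over $i$ of the Hausdorff distances for $|\cdot|_i$. This space is complete. By \eqref{eq:contract}, the operator $(H\KK)_{i+1}=\bigcup_{F\in\F_{\nu(i)}}F(\KK_i)$ is a $\lambda$-contraction, so its iterates converge to a unique fixed point $\LL$.

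Iterates that start from singletons in a robust limit cycle stay in it. This proves minimality. By \eqref{eq:W}, the sets $\{W_i\le\varepsilon\}$ form a robust limit cycle, so they contain $\LL_i$ and $V_i\ge W_i-\varepsilon$. Iterates that start from $\{\rho_i\}$ always contain $\rho_i$, so $\rho_i\in\LL_i$ and $V_i\le W_i$. The last inequality follows from \eqref{eq:contract} and $F(\LL_i)\subset\LL_{i+1}$.
\end{proof}

We call $\LL$ the \emph{minimal robust limit cycle}. It is determined by $\nu$, the polytopes and $r$.

\subsection{The predictor and its error}
Let $g_{ih}$ and $c_i$ be constants, computed offline, such that $|A^\ell_{\nu(h)}y|_i\le g_{ih}|y|_h$ and $|y|_i\le c_i\|y\|$ for all $y$ and $\ell$. Together with \eqref{eq:pred}, the controller computes $e_0^i=0$ and, with $h=\theta_{k+s}$,
\[
e_{s+1}^i=g_{ih}e_s^h+\max_{\ell\in\mathbb L}\big|A^\ell_{\nu(h)}\chi_s+B^\ell_{\nu(h)}-\chi_{s+1}\big|_i+c_ir,\qquad i\in\D .
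\]
Let $\iota=\theta_{k+d-1}+1$ be the phase that would continue the cycle. Given $\eta>\varepsilon$, the proposed law is
\begin{equation}\label{eq:law}
u_k\in\argmin_{i\in\D}\big(W_i(\chi_d)+\pi_i\big),\qquad
\pi_i=\begin{cases}0,&i=\iota,\\ e_d^i+e_d^\iota+\eta,&i\ne\iota.\end{cases}
\end{equation}
Ties may be broken arbitrarily. The next lemma describes the effect of this choice on the true future state.

\begin{lemma}\label{lem:pred}
Under Assumption~\ref{ass}, every trajectory of \eqref{eq:aug}, \eqref{eq:law} satisfies $|x_{k+d}-\chi_d|_i\le e_d^i$ for all $i$, and
\begin{align}
W_{u_k}(x_{k+d})&\le W_\iota(x_{k+d})-\eta&&\text{if }u_k\ne\iota,\label{eq:gain}\\
W_{u_k}(x_{k+d})&\le W_i(x_{k+d})+2e_d^i+2e_d^\iota+\eta&&\text{for all }i\in\D .\label{eq:near}
\end{align}
\end{lemma}
\begin{proof}
We have
\[
x_{k+s+1}-\chi_{s+1}=\big(F_{k+s}(x_{k+s})-F_{k+s}(\chi_s)\big)+\big(F_{k+s}(\chi_s)-\chi_{s+1}\big).
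\]
Convexity and induction on $s$ give $|x_{k+s}-\chi_s|_i\le e_s^i$. Write $x=x_{k+d}$ and $u=u_k$. Then $|W_i(x)-W_i(\chi_d)|\le e_d^i$ for each $i$. If $u\ne\iota$, comparing $u$ with $\iota$ in \eqref{eq:law} yields
\[
W_u(x)\le W_u(\chi_d)+e_d^u\le W_\iota(\chi_d)-e_d^\iota-\eta\le W_\iota(x)-\eta .
\]
Whether or not $u=\iota$, we have $e_d^u\le\pi_u+e_d^\iota$. Therefore
\[
W_u(x)\le W_u(\chi_d)+\pi_u+e_d^\iota\le W_i(\chi_d)+\pi_i+e_d^\iota\le W_i(x)+e_d^i+\pi_i+e_d^\iota,
\]
which implies \eqref{eq:near}.
\end{proof}

\subsection{Main result}
The Lyapunov function is $v_k=V_{\theta_k}(x_k)$, the distance from the true state to the minimal robust limit cycle.

\begin{theorem}\label{th:main}
Fix a cycle $\nu$, a delay $d\ge1$ and a radius $r\ge0$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass} holds, that is, $\Lambda_\nu<1$.
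\item Some causal law for $u_k$ makes $\mathcal S(\KK)$ robustly locally exponentially stable for \eqref{eq:aug}, for some family $\KK$ of nonempty compact sets.
\end{enumerate}
When they hold, take any solution of \eqref{eq:lmi}, any nominal pairs in the polytopes and any $\eta>\varepsilon$. Then law \eqref{eq:law} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $k\ge d$, and for all $k\ge1$ if the initial phases are consecutive,
\begin{equation}\label{eq:decrease}
v_k+(\eta-\varepsilon)J_k\le\lambda v_{k-1}.
\end{equation}
\item The set $\mathcal S(\LL)$ is invariant and robustly globally exponentially stable with rate $\lambda$.
\item No jump occurs at any time $k\ge d$ with $\lambda^{k-d+1}v_{d-1}<\eta-\varepsilon$. Hence the switching signal is a shift of $\nu$ after finitely many steps.
\item The attractor is minimal: every family $\KK$ as in (ii) satisfies $\LL_i\subset\KK_i$ for all $i$.
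\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). If $J_k=0$, then \eqref{eq:decrease} is the last inequality of \eqref{eq:V}. If $J_k=1$ and $k\ge d$, then $\theta_k$ was selected by \eqref{eq:law} and differs from $\iota=\theta_{k-1}+1$. By \eqref{eq:V} and \eqref{eq:gain},
\[
v_k\le W_{\theta_k}(x_k)\le W_\iota(x_k)-\eta\le V_\iota(x_k)+\varepsilon-\eta\le\lambda v_{k-1}-(\eta-\varepsilon).
\]
This proves (a). Iterating gives $(\eta-\varepsilon)J_k\le\lambda^{k-d+1}v_{d-1}$ for $k\ge d$, which proves (c).

For (b), let $\zeta=\dist(\xi_0,\mathcal S(\LL))$. The constants $C_1,C_2,C_3$ below do not depend on the trajectory. We first show that
\begin{equation}\label{eq:start}
v_k+J_k\le C_1\zeta,\qquad 0\le k<d .
\end{equation}
If $\zeta<1$, a nearest point of $\mathcal S(\LL)$ has the same phases as $\xi_0$, because phases are integers. The initial phases are then consecutive and $v_0\le\zeta\max_ic_i$, so (a) gives \eqref{eq:start}. If $\zeta\ge1$, compactness of $\mathcal S(\LL)$ bounds $1+\|x_0\|$ by a multiple of $\zeta$. For $k<d$, both $v_k$ and $J_k$ are bounded by a multiple of $1+\|x_0\|$, and \eqref{eq:start} follows again.

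By \eqref{eq:start} and (a), $v_k+J_k\le C_2\lambda^k\zeta$ for all $k\ge0$. Now compare $\xi_k$ with the element of $\mathcal S(\LL)$ that has active phase $\theta_k$ and whose state attains $V_{\theta_k}(x_k)$. This gives
\[
\dist(\xi_k,\mathcal S(\LL))\le C_3(v_k+J_k+\dots+J_{k+d-1}).
\]
Thus (b) holds, and so does (ii).

Conversely, assume (ii). Choose $\delta>0$ so small that \eqref{eq:ges} holds for initial distances up to $\delta$ and $C\delta<1$. Trajectories that start this close stay at distance less than one from $\mathcal S(\KK)$. Their phases are therefore consecutive at all times, whatever the uncertainty. Taking initial distance zero shows that $\KK$ is a robust limit cycle.

Next, start from consecutive phases with $\theta_0=1$ and from any $x_0\in\KK_1+\delta\mathbb B$. Let $T$ be a sufficiently large multiple of $N_\nu$. By \eqref{eq:ges}, every admissible composition of $T$ maps along $\nu$ sends $\KK_1+\delta\mathbb B$ into $\KK_1+\frac\delta2\mathbb B$. Taking differences and convex hulls, with $\mathcal D=\Co(\KK_1-\KK_1)$, we obtain
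\[
\Phi(\mathcal D+2\delta\mathbb B)\subset\mathcal D+\delta\mathbb B,\qquad\Phi\in\Pi_{1,T}.
\]
The set $\mathcal D+2\delta\mathbb B$ is the unit ball of a norm, and the compact set $\mathcal D+\delta\mathbb B$ lies in its interior. Hence all $\Phi\in\Pi_{1,T}$ contract this norm by a common factor $q<1$. It follows that $\Lambda_\nu\le q^{1/T}<1$. Lemma~\ref{lem:norm} gives (i), and Lemma~\ref{lem:min} gives (d).
\end{proof}

\begin{remark}
The controller never computes $\LL$, and (c) holds even if the sets $\LL_i$ overlap. Each step takes $O(dN_\nu|\mathbb L|)$ matrix-vector products and norm evaluations. The data $P_i$, $\lambda$ and $\eta$ serve for all delays. The constant $C$ in \eqref{eq:ges} may depend on $d$, since the first $d$ modes are arbitrary. Level $m$ has up to $N_\nu|\mathbb L|^m$ inequalities, and we give no a priori bound on the level needed.
\end{remark}

\begin{remark}\label{rem:clock}
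The open-loop rule $u_k=\iota$ is also stabilizing under Assumption~\ref{ass}, but it never corrects a poor initial phase. Law \eqref{eq:plain} does correct it, but can destroy robustness. Law \eqref{eq:law} retains both properties. By \eqref{eq:gain}, each jump lowers the true error. By \eqref{eq:near}, the selected phase is as good as the delay-free min-switching choice, up to the error bounds and $\eta$. Without uncertainty or disturbance and with $m=1$, the limiting choice $\eta=\varepsilon=0$ gives back \eqref{eq:plain}.
\end{remark}

\subsection{Comparison with the law without hysteresis}
\begin{proposition}\label{prop:compare}
The hypotheses of Theorem~\ref{th:old} imply Assumption~\ref{ass} with $m=1$, $P_i=M_i$ and $\lambda^2=1-\gamma$. They also imply $\LL_i\subset\mathcal E(M_i,\rho_i)$. There are systems that satisfy Assumption~\ref{ass} with $m=1$ but violate these hypotheses for every nominal choice in the polytopes.
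\end{proposition}
\begin{proof}
Since $R\succeq0$, all vectors $a,b$ satisfy
\begin{equation}\label{eq:split}
\|a+b\|^2_{M_{i+1}}\le U_{i+1}(a+b,a)\le\|a\|^2_{\bar P_{i+1}}+\|b\|^2_{Q+2R}.
\end{equation}
Take $a=\bar A_{\nu(i)}y$ and $b=(A^\ell_{\nu(i)}-\bar A_{\nu(i)})y+t\delta_i^\ell$. Using \eqref{eq:nom} and \eqref{eq:old}, and minimizing over $z$, we get
\[
\|A^\ell_{\nu(i)}y+t\delta_i^\ell\|^2_{M_{i+1}}\le(1-\gamma)\|y\|^2_{M_i}+\gamma t^2 .
\]
For $t=0$, this is \eqref{eq:lmi}. For $t=1$, it shows by convexity that the ellipsoids form a robust limit cycle, so they contain $\LL$.

For the last claim, let $n=2$ and $1/\sqrt2\le\alpha<1$. Give each mode the two state matrices $\alpha I$ and $\alpha O$, where $O$ is the rotation by $\pi/2$. Then \eqref{eq:lmi} holds with $m=1$, $P_i=I$ and $\lambda=\alpha$.

Suppose that the hypotheses of Theorem~\ref{th:old} hold too. The real quadratic inequalities above extend to Hermitian forms on complex vectors. Let $y$ be a complex eigenvector of $O$. Then $\bar A_{\nu(i)}y=a_iy$ with $|a_i|\ge\alpha/\sqrt2$. For one of the two vertices, $(A^\ell_{\nu(i)}-\bar A_{\nu(i)})y=b_iy$ with $|b_i|\ge\alpha/\sqrt2$. Choose $|\omega|=1$ so that $|a_i+\omega b_i|\ge\sqrt2\alpha\ge1$, and apply \eqref{eq:split} to $a_iy$ and $\omega b_iy$. Its right-hand side does not depend on $\omega$, so the argument above with $t=0$ gives $\|y\|^2_{M_{i+1}}\le(1-\gamma)\|y\|^2_{M_i}$ for all $i$. This is impossible around a cycle.
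\end{proof}

Law \eqref{eq:plain} itself extends to all delays, under a delay-dependent bound on the uncertainty.

\begin{proposition}\label{prop:plain}
Assume \eqref{eq:nom}, with $p_-^2I\preceq\bar P_i\preceq p_+^2I$ and $p_\pm>0$. Put
\[
\alpha=\max_j\|\bar A_j\|,\quad \Gamma=\sum_{s=0}^{d-1}\alpha^s,\quad\Delta=\max_{j,\ell}\|A_j^\ell-\bar A_j\|,\quad\bar\delta=r+\max_{i,\ell}\|\delta_i^\ell\| .
\]
If $\beta:=\sqrt{1-\mu}+3\Delta\Gamma p_+/p_-<1$, then under \eqref{eq:plain} the error $y_k=\|x_k-\rho_{\theta_k}\|_{\bar P_{\theta_k}}$ converges exponentially to the interval $[0,\,3p_+\Gamma\bar\delta/(1-\beta)]$.
\end{proposition}
\begin{proof}
The one-step mismatch $n_k=x_{k+1}-\bar F_{\nu(\theta_k)}(x_k)$ satisfies $\|n_k\|\le\Delta y_k/p_-+\bar\delta$. For $k\ge d$, the prediction of $x_k$ has error at most $E_k=\sum_{s=0}^{d-1}\alpha^s\|n_{k-1-s}\|$. Comparing $\theta_k$ with $\iota=\theta_{k-1}+1$ in \eqref{eq:plain} gives
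\[
y_k\le\|x_k-\rho_\iota\|_{\bar P_\iota}+2p_+E_k\le\sqrt{1-\mu}\,y_{k-1}+3p_+E_k\le\beta\max_{1\le s\le d}y_{k-s}+3p_+\Gamma\bar\delta .
\]
Hence the largest distance to the stated interval over a block of $d$ steps shrinks by the factor $\beta$ from one block to the next.
\end{proof}

\section{Limits of arbitrary causal controllers}\label{sec:limits}
We now drop the requirement that the controller follow a cycle.

\begin{definition}
A compact set $\T\subset\R^n$ is \emph{$(d,r)$-attainable} if, for some causal controller and some initial condition, every trajectory of \eqref{eq:sys} stays in $\T$ from some time on. This time may depend on the trajectory.
\end{definition}

\begin{theorem}\label{th:all}
Let $r>0$, let $\T$ be $(d,r)$-attainable with diameter $D$, and put $\kappa=D/(2r)$. There is a cycle $\nu$ with $N_\nu\le K^{d-1}$ that has the following properties.
\begin{enumerate}[label=(\alph*)]
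\item $D\ge2r(1+\Lambda_\nu+\dots+\Lambda_\nu^d)$.
\item If $r':=r-D\kappa(1-1/\kappa)^d\ge0$, then $\Lambda_\nu<1$, and the minimal robust limit cycle of $\nu$ for the radius $r'$ lies in $\T$. For disturbances of radius $r'$, law \eqref{eq:law} therefore globally stabilizes a robust limit cycle inside $\T$, for every delay.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: words used by the controller.} There is a finite history of the closed loop all of whose proper extensions end in $\T$. Otherwise, repeated extension would produce a trajectory that lies outside $\T$ infinitely often. Let this history end at time $k_0$, and fix one infinite continuation.

Let $k\ge k_0$. The modes active at times $k,\dots,k+d$ are $\sigma_{k-d},\dots,\sigma_k$, and they are all decided by time $k$. We may thus replace the maps at these times by any admissible maps of the same modes, and still have $x_{k+d+1}\in\T$. Consequently, the word $(j_1,\dots,j_d)=(\sigma_{k-d+1},\dots,\sigma_k)$ has two properties.
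\begin{enumerate}[label=(P\arabic*)]
\item There is $z\in\T$ such that $F_d\circ\dots\circ F_1(z)\in\T$ for all $F_s\in\F_{j_s}$.
\item For all admissible state matrices $G_s$ of the modes $j_s$ and all $p\in\R^n$,
\[
\sum_{s=0}^d\|(G_d\cdots G_{d-s+1})^\top p\|\le\kappa\|p\| .
\]
\end{enumerate}
For (P1), take $z=x_{k+1}$. For (P2), fix the matrices and let $w_k,\dots,w_{k+d}$ vary. Then $p^\top x_{k+d+1}$ ranges over an interval whose length is $2r$ times the sum in (P2), and this length is at most $D\|p\|$. In particular, $\kappa\ge1$.

\emph{Step 2: closing a cycle.} Consider the blocks of $d-1$ successive values of $\sigma$ that start at the times $k_0,\dots,k_0+K^{d-1}$. Two of them coincide, say those starting at $k_1<k_2$. Let $\nu$ be the periodic repetition of $\sigma_{k_1},\dots,\sigma_{k_2-1}$. Since the two blocks coincide, this repetition agrees with $\sigma$ on $k_1,\dots,k_2+d-2$. Every word of length $d$ in $\nu$ therefore occurs in that stretch of $\sigma$, and satisfies (P1) and (P2).

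\emph{Step 3: proof of (a).} Take any product of admissible matrices along $\nu$. Label its factors $H_1,H_2,\dots$ from the last in time to the first, and extend this list indefinitely by following $\nu$ backwards. Put $a_t=\|(H_1\cdots H_t)^\top p\|$. Applying (P2) to the vector $(H_1\cdots H_t)^\top p$ gives
\begin{equation}\label{eq:window}
a_t+a_{t+1}+\dots+a_{t+d}\le\kappa a_t,\qquad t\ge0 .
\end{equation}
Let $\beta\ge0$ solve $1+\beta+\dots+\beta^d=\kappa$. Define
\[
b_s=1+\beta+\dots+\beta^{d-1-s}\quad(0\le s<d),\qquad S_t=\sum_{s=0}^{d-1}b_sa_{t+s}.
\]
We have $b_{d-1}=1$, $b_{s-1}-\beta b_s=1$ and $\beta b_0=\kappa-1$. Hence, by \eqref{eq:window},
\[
S_{t+1}-\beta S_t=a_{t+1}+\dots+a_{t+d}-(\kappa-1)a_t\le0 .
\]
Since $b_s\le b_0$, it follows that $b_0a_t\le S_t\le\beta^tS_0\le\beta^tb_0\kappa\|p\|$. Thus every product of length $t$ along $\nu$ has norm at most $\kappa\beta^t$. This gives $\Lambda_\nu\le\beta$, which is (a).

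\emph{Step 4: proof of (b).} For $0\le t\le d$, let $T_t=a_t+\dots+a_d$. By \eqref{eq:window}, $T_t\le\kappa a_t$, so $T_{t+1}=T_t-a_t\le(1-1/\kappa)T_t$ for $t<d$. Since $T_d=a_d$, every product of length $d$ along $\nu$ has norm at most
\[
q=\kappa(1-1/\kappa)^d .
\]
If $r'=r-qD\ge0$, then $q\le r/D\le1/2$, and so $\Lambda_\nu<1$.

Let $F$ be a composition of $d$ maps along $\nu$, starting at any phase, with disturbances of norm at most $r'$. Let $z$ be given by (P1) for the corresponding word. For every $y\in\T$,
\[
\|F(y)-F(z)\|\le qD=r-r' .
\]
Adding $F(y)-F(z)$ to the last disturbance shows that $F(y)$ is an image of $z$ under disturbances of norm at most $r$. By (P1), $F(y)\in\T$. Hence $F(\T)\subset\T$, and the same holds for compositions of length $td$, for every integer $t\ge1$.

Finally, let $\LL$ be the minimal robust limit cycle for $r'$, and let $x\in\LL_i$. For each $t$, the fixed-point identity of Lemma~\ref{lem:min} gives $x=F(x')$, where $x'\in\LL_{i-td}$ and $F$ is such a composition of length $td$. Therefore $\dist(x,\T)\le q^t\dist(x',\T)$. The sets $\LL_i$ are bounded, so letting $t\to\infty$ gives $x\in\T$. The last assertion follows from Theorem~\ref{th:main}.
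\end{proof}

Fix a nonempty compact set $\T$ of diameter $D$. Let $r_d$ be the supremum of the radii for which $\T$ is $(d,r)$-attainable. Let $r_{\rm c}$ be the supremum of the radii for which some cycle with $\Lambda_\nu<1$ has its minimal robust limit cycle in $\T$. Empty suprema are zero.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $r>0$, some compact set is $(d,r)$-attainable for all $d$ if and only if some cycle satisfies Assumption~\ref{ass}. If no cycle does, every $(d,r)$-attainable set has diameter at least $2r(d+1)$.
\item We have $r_d\to r_{\rm c}$ as $d\to\infty$. If $r_{\rm c}>0$ and $\kappa_{\rm c}=D/(2r_{\rm c})$, then
\begin{equation}\label{eq:gap}
0\le r_d-r_{\rm c}\le D\kappa_{\rm c}(1-1/\kappa_{\rm c})^d .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
If $\Lambda_\nu<1$, then $\bigcup_i\LL_i$ is attainable for every $d$, by invariance of $\mathcal S(\LL)$. Together with Theorem~\ref{th:all}(a), this proves (a). It also gives $r_d\ge r_{\rm c}$.

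Let $r_0>0$, and suppose that $\T$ is $(d,r)$-attainable with $r\ge r_0$. By Theorem~\ref{th:all}(b), $r'\le r_{\rm c}$; this is trivial when $r'<0$. The function $\kappa(1-1/\kappa)^d$ increases on $[1,\infty)$. Therefore
\[
r\le r_{\rm c}+D\kappa_0(1-1/\kappa_0)^d,\qquad\kappa_0=D/(2r_0)\ge1 .
\]
If $r_{\rm c}>0$, take $r_0=r_{\rm c}$ to obtain \eqref{eq:gap}. If $r_{\rm c}=0$, the inequality rules out $r\ge r_0$ for large $d$, so $r_d\to0$.
\end{proof}

Without additive disturbances, the threshold $\Lambda_*=1$ still governs long delays if the polytopes have nonempty interior.

\begin{proposition}\label{prop:margin}
Let $r=0$, and suppose that each $\mathcal P_j$ contains a spectral-norm ball of radius $\tau>0$. If $\tau\Lambda_*^d\ge1$, then every causal controller has an unbounded trajectory from every initial condition. Thus, for bounded trajectories to be achievable at every delay, $\Lambda_*\le1$ is necessary and $\Lambda_*<1$ is sufficient.
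\end{proposition}
\begin{proof}
At time $k$, the modes active at times $k,\dots,k+d$ are fixed. The uncertainty can place $x_{k+1}$ anywhere in a ball of radius $\tau(1+\|x_k\|^2)^{1/2}$. The last $d$ of these modes, repeated periodically, form a cycle, so some product along them has norm at least $\Lambda_*^d$. The uncertainty can therefore be chosen so that
\[
\|x_{k+d+1}\|^2\ge\tau^2\Lambda_*^{2d}(1+\|x_k\|^2)\ge1+\|x_k\|^2 .
\]
Repeating this every $d+1$ steps gives an unbounded trajectory. Sufficiency of $\Lambda_*<1$ follows from Theorem~\ref{th:main}.
\end{proof}

\section{Illustrative examples}\label{sec:examples}
\subsection{The hysteresis cannot be omitted}
Let $0<a\le1/2$, $b=a/16$, $r=0$ and $\nu=(1,2)$. Take $B_1=-B_2=(0,0,1)^\top$ and
\[
A_1(\delta)=\begin{bmatrix}4&a\delta&0\\0&b(1-\delta)&0\\0&0&0\end{bmatrix},\qquad
A_2(\delta)=\begin{bmatrix}b(1-\delta)&0&0\\a\delta&4&0\\0&0&0\end{bmatrix},\qquad|\delta|\le1 .
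\]
The nominal model is the center $\delta=0$, so $\rho_2=-\rho_1=B_1$.

Let $P_1=\diag(64,1,1)$ and $P_2=\diag(1,64,1)$. The squared Frobenius norm of $P_{i+1}^{1/2}A_i(\delta)P_i^{-1/2}$ is at most $1/4+2a^2\le3/4$. Hence Theorem~\ref{th:main} applies with $m=1$ and $\lambda=\sqrt3/2$, for all $a\le1/2$ and all $d$.

In contrast, \emph{if $a>4^{-d}$, law \eqref{eq:plain} has an unbounded trajectory for every choice of $\bar P_1,\bar P_2$ satisfying \eqref{eq:nom}.} Indeed, the diagonal entries of \eqref{eq:nom} give
\[
16(\bar P_2)_{11}<(\bar P_1)_{11},\qquad16(\bar P_1)_{22}<(\bar P_2)_{22}.
\]
So there is $s_0>0$ such that, for $s\ge s_0$, law \eqref{eq:plain} selects phase $2$ at the prediction $(s,0,\pm1)$ and phase $1$ at $(0,s,\pm1)$.

Start from $x_0=(s,0,*)$ with $sab^d\ge s_0$ and $\theta_0=\dots=\theta_{d-1}=2$. The third coordinate has no effect on the future. The prediction is $(sb^d,0,-1)$, so $\theta_d=2$. Let $\delta=1$ at time $0$ and $\delta=0$ at times $1,\dots,d$. Then
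\[
x_k=(0,\,sa4^{k-1},\,-1),\qquad1\le k\le d+1 .
\]
The predictions made at times $1,\dots,d$ have the form $(0,s',\pm1)$ with $s'\ge sab^d$. Hence $\theta_{d+1}=\dots=\theta_{2d}=1$. At time $d+1$ the initial situation recurs, with the modes and the first two coordinates exchanged, and with $s$ multiplied by $a4^d>1$. Repetition proves the claim.

For $d=1$ and $1/4<a\le1/2$, the earlier law thus diverges while \eqref{eq:law} is stabilizing. On the other hand, Proposition~\ref{prop:plain} applies when $a\le4^{-d}/17$. To check this, take $\bar P_i=P_i$ and $\sqrt{1-\mu}=0.51$, and use $\Delta\le1.01a$, $3\Gamma<4^d$ and $p_+/p_-=8$. The amplitude $a$ tolerated by \eqref{eq:plain} in this family is therefore of exact order $4^{-d}$.

\subsection{Feedback shortens the transient}
Consider the scalar system with $A_1=A_2=-\alpha$, $B_2=-B_1=1-\alpha$ and $r=(1-\alpha)/10$, where $0<\alpha<1$ and $\alpha^d\ge0.95$. For $\nu=(1,2)$, take $m=1$, $P_i=c_i=1$ and $\lambda=g_{ih}=\alpha$. Then $\rho_1=-\rho_2=1$, $\varepsilon=0.1$ and $e_d^i\le0.1$. Let $\eta=0.2$, and start from $x_0=-1$ with consecutive phases and $\theta_0=1$.

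At time $0$, we have $W_\iota(\chi_d)=2\alpha^d\ge1.9$. The other phase has error $2-2\alpha^d\le0.1$ and penalty at most $0.4$, so \eqref{eq:law} selects it. By \eqref{eq:W} and \eqref{eq:gain}, $W_{\theta_k}(x_k)\le0.2$ for all $k\ge d$. With $w=0$, the open-loop rule of Remark~\ref{rem:clock} has error $2\alpha^k$. It needs at least $\ln10/\ln(1/\alpha)$ steps to reach the same accuracy, and this number is unbounded as $\alpha\to1$.

\subsection{The bounds for arbitrary controllers are sharp}
Consider a scalar system with $A_j=\alpha>0$ for all $j$, so that $\Lambda_\nu=\alpha$ for every cycle. Given $\tau>0$, let the values $B_j$ form a finite grid that contains $0$ and comes within $\tau$ of every point of $[-H,H]$, where $H=\alpha\tau+\alpha^{d+1}r$. The disturbance-free prediction $y_k$ of $x_{k+d+1}$, made after $\sigma_k$ is chosen, satisfies
\[
y_{k+1}=\alpha y_k+\alpha^{d+1}w_k+B_{\sigma_{k+1}} .
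\]
Since $w_k$ can be recovered from $x_{k+1}$, a causal controller that starts with $y_0=0$ can keep $|y_k|\le\tau$. It then achieves
\[
|x_{k+d+1}|\le\tau+r(1+\alpha+\dots+\alpha^d).
\]
As $\tau$ is arbitrary, Theorem~\ref{th:all}(a) is sharp for every delay and every positive growth rate.

Now let $\alpha<1$ and $\T=[-1,1]$. Each $\LL_i$ is an interval of length $2r/(1-\alpha)$, so $r_{\rm c}=1-\alpha$ and $1-1/\kappa_{\rm c}=\alpha$. The construction gives $r_d\ge(1-\tau)(1-\alpha)/(1-\alpha^{d+1})$. For a fine enough grid, depending on $d$, we get $r_d-r_{\rm c}\ge(1-\alpha)\alpha^{d+1}$. Hence the base of the exponential in \eqref{eq:gap} cannot be lowered in a bound that depends only on $D$, $r_{\rm c}$ and $d$.

\section{Conclusions}\label{sec:conclusions}
With a hysteresis sized by the prediction error, predictive min-switching stabilizes the minimal robust limit cycle for every known constant delay. For arbitrarily time-varying polytopic parameters, it does so under a necessary and sufficient condition that does not involve the delay. Under additive disturbances, the advantage of arbitrary causal controllers in disturbance tolerance vanishes as the delay grows.

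Two questions remain open. The cycle constructed in Theorem~\ref{th:all} may have a period exponential in $d$, and we do not know whether much shorter cycles always achieve the same bounds. Proposition~\ref{prop:margin} does not decide the boundary case $\Lambda_*=1$.

\end{document}
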